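# A Short Proof and a Correction of a Safety Bound for Systems Under Stealthy Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the probabilistic safety bound of Griffioen, Krogh, and Sinopoli (arXiv:2205.00372, Theorem 8) for linear systems under stealthy attack. The proof uses two scalar recursions and Markov's inequality, and it needs no invariant set theory. Under the original hypotheses, it yields the original bound for an uninterrupted attack beginning at time zero. It also does so for every attack schedule, unless the normal and attack rates satisfy $\gamma<1<\gamma_a$. For each such pair of rates, we show that an intermittent attack can violate the original bound. The same short proof gives a corrected bound for all rates and schedules. We also show that the original hypotheses force the feedback term $BL$ to vanish, and we extend the corrected bound to weaker hypotheses that are feasible whenever $A$ and $A+BL$ are Schur stable.

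## I. Introduction

An adversary with access to every input and output of a cyber-physical system can move its state while avoiding detection. A defender can respond by enforcing periods of secure operation, and must then know how far the state can drift between those periods.

Griffioen, Krogh, and Sinopoli address this question in [1, Theorem 8]. They assume three matrix inequalities and an initial state in a sum of two ellipsoids. They conclude that, at each time $k$ and with probability at least $p$, the state lies in the same sum with the level of the first ellipsoid raised to $\max(1,\gamma^{k-T_a}\gamma_a^{T_a})$. Here $T_a$ counts the attacked steps, and $\gamma$ and $\gamma_a$ are the Lyapunov rates in normal operation and under attack.

We give a direct proof, which also identifies the scope of this statement. The attack in [1] begins at time zero. If it is uninterrupted, we prove the theorem exactly as stated. If it may stop and resume, as in the example of [1], we prove the theorem as stated whenever $\gamma\ge1$ or $\gamma_a\le1$. For all other rates, the statement for arbitrary schedules is false. Our proof covers those cases with a level that depends on the order of the attacked steps.

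Section II reviews related arguments, and Section III fixes the model. Section IV bounds the biases available to a stealthy adversary. Section V proves the safety theorem and then weakens its hypotheses to admit feedback. Section VI gives the counterexample, and Section VII concludes. The simplified proof consists of Lemmas 1–3 and Theorem 1, and it uses nothing that comes after them.

## II. Previous Work

### A. Stealthy Attacks

The model, the matrix inequalities, and the splitting of the state into two parts come from [1]. All our citations and comments concern its arXiv version. We have not been able to consult the text of the journal version [2], which may differ, and we know of no other proof of the theorem.

Iterating a dissipation inequality is a standard technique. Murguia, Shames, Ruths, and Nešić use it for stealthy attacks in [3, Lemma 1], and Lemma 2 below is a switched version of that argument. Constraining attack time on every interval, rather than only in total, is familiar from the work of De Persis and Tesi on denial of service [4].

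### B. Probabilistic Invariance

The proof in [1] treats the noise in two stages. It passes from a matrix inequality to robust invariance through the quadratic boundedness theory of Alessandri, Baglietto, and Battistelli [5]. It then passes to probabilistic invariance through a theorem of Hewing, Carron, Wabersich, and Zeilinger [6] on disturbances that are uncorrelated in time. Fiacchini and Alamo [7] extend the second stage to correlated disturbances, using covariance bounds and inclusions between reachable sets.

Lemma 3 replaces both stages with a few lines. The closest argument we know is that of Karam, Tacchi-Bénard, and Fiacchini [8, Proposition 1 and Lemma 1], who apply Markov's inequality to a quadratic Lyapunov function, with independent noise and zero initial state. We apply it to the noise term of a pathwise bound, which permits a nonzero initial state and arbitrary correlations.

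## III. Problem Formulation

### A. System Model

Write $\|v\|_M^2=v^TMv$, and let $\oplus$ denote the Minkowski sum. The plant has matrices $A,B,C$, with $n$ states and $m$ outputs. It is controlled with gain $L$ through a steady-state Kalman filter with gain $K$. Let $\bar x_k\in\mathbb R^{2n}$ stack the state and the estimation error.

Step $k$ is the transition from time $k$ to time $k+1$. A *schedule* declares each step normal or attacked, and $T_a$ is the number of attacked steps among $0,\dots,k-1$. The overall dynamics [1, eq. (15)] are

$$
\bar x_{k+1}=\mathcal A\bar x_k+\bar{\mathcal K}\bar w_k+\mathcal K\Delta z_{k+1}+\mathcal Bu_k^a, \tag{1}
$$

where

$$
\mathcal A=\begin{bmatrix}A+BL&-BL\\0&A\end{bmatrix},\quad
\bar{\mathcal K}=\begin{bmatrix}I&0\\I&-K\end{bmatrix},\quad
\mathcal K=\begin{bmatrix}0\\-K\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}B\\B\end{bmatrix}.
$$

The input bias $u_k^a$ and the residue bias $\Delta z_{k+1}$ vanish at normal steps. In this model, a step at which the residue retains bias from an earlier attack must therefore be counted as attacked.

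The noise $\bar w_k$ stacks the process noise $w_k\sim\mathcal N(0,Q)$ and the nominal residue $z_{k+1}^n\sim\mathcal N(0,\Sigma)$. The nominal residues are Gaussian Kalman innovations, so they are mutually independent. As in [1], $\mathcal R=\operatorname{diag}(Q,\Sigma)$ is taken to be invertible. The two marginal distributions alone give

$$
\mathbb E\|\bar w_k\|_{\mathcal R^{-1}}^2=n+m. \tag{2}
$$

### B. Detection

A detector with window $T$ and threshold $\eta$ raises an alarm at time $k$ if

$$
\sum_{i=k-T+1}^k\|z_i^n+\Delta z_i\|_{\Sigma^{-1}}^2>\eta .
$$

As in [1], the residue biases are deterministic. An adversary is *$p_d$-stealthy* if the alarm probability is at most $p_d$ at every time.

### C. Saturation Limits

Let $\bar L=\begin{bmatrix}L&-L\end{bmatrix}$ and $U\succ0$. At an attacked step, the input reaching the plant satisfies

$$
\|u_k^a+\bar L\bar x_k\|_U^2\le1. \tag{3}
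$$

## IV. Stealthy Adversaries

Let $\zeta\sim\mathcal N(0,I_{mT})$. By rotational symmetry, $\Pr(\|\zeta+\mu\|^2>\eta)$ depends on $\mu$ only through $\lambda=\|\mu\|^2$. Call it $F(\lambda)$. This is the Marcum function $Q_{mT/2}(\sqrt\lambda,\sqrt\eta)$ used in [1] to define

$$
\bar\lambda=\max\{\lambda\ge0: F(\lambda)\le p_d\}.
$$

The hypotheses of [1] presuppose that this maximum exists and is positive. That is the case when $F(0)<p_d<1$, since $F$ is continuous and tends to $1$.

**Lemma 1.** *A $p_d$-stealthy adversary satisfies $\|\Delta z_k\|_{\Sigma^{-1}}^2\le\bar\lambda$ for all $k$.*

*Proof.* The alarm probability at time $k$ is $F(\lambda_k)$, where $\lambda_k=\sum_{i=k-T+1}^k\|\Delta z_i\|_{\Sigma^{-1}}^2$. Thus $F(\lambda_k)\le p_d$, and so $\|\Delta z_k\|_{\Sigma^{-1}}^2\le\lambda_k\le\bar\lambda$. ∎

## V. Safety

Fix $p\in[0,1)$, constants $\alpha_1,\alpha_2,\gamma,\gamma_a\ge0$, and matrices $\mathcal P_1,\mathcal P_2\succ0$. Set

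$$
V_i(s)=\|s\|_{\mathcal P_i}^2,\qquad
\mathcal E_1(r)=\{s:V_1(s)\le r\},\qquad
\mathcal E_2(p)=\Big\{t:V_2(t)\le\tfrac1{1-p}\Big\}.
$$

The three matrix inequalities assumed in [1, Theorem 8] say that, for all vectors $s,t,\delta,u,\omega$,

$$
V_1(\mathcal As)\le\gamma V_1(s), \tag{A}
$$

$$
V_1(\mathcal As+\mathcal K\delta+\mathcal Bu)\le(\gamma_a-2\alpha_1)V_1(s)+\frac{\alpha_1}{\bar\lambda}\|\delta\|_{\Sigma^{-1}}^2+\alpha_1\|u+\bar L(s+t)\|_U^2, \tag{B}
$$

$$
V_2(\mathcal At+\bar{\mathcal K}\omega)\le(1-\alpha_2)V_2(t)+\frac{\alpha_2}{n+m}\|\omega\|_{\mathcal R^{-1}}^2. \tag{C}
$$

This is only a change of notation. The three lines are the quadratic forms of the matrices in [1, Theorems 4, 5, and 7], evaluated at $s$, $(s,t,\delta,u)$, and $(t,\omega)$, respectively.

Throughout this section, the adversary is $p_d$-stealthy and $\bar x_0\in\mathcal E_1(1)\oplus\mathcal E_2(p)$. Following [1], write $\bar x_k=s_k+t_k$, where $s_0\in\mathcal E_1(1)$, $t_0\in\mathcal E_2(p)$, and

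$$
s_{k+1}=\mathcal As_k+\mathcal K\Delta z_{k+1}+\mathcal Bu_k^a,\qquad
t_{k+1}=\mathcal At_k+\bar{\mathcal K}\bar w_k. \tag{4}
$$

### A. Bounded Uncertainties

Lemma 2 bounds $V_1(s_k)$ by the sequence

$$
r_0=1,\qquad
r_{k+1}=\begin{cases}\gamma\,r_k&\text{if step $k$ is normal,}\\ \gamma_a\max(1,r_k)&\text{if step $k$ is attacked.}\end{cases} \tag{5}
$$

**Lemma 2.** *If (A) and (B) hold, then $s_k\in\mathcal E_1(r_k)$ for all $k\ge0$.*

*Proof.* Taking $s\ne0$, $t=0$, $\delta=0$, and $u=-\bar Ls$ in (B) shows that $\gamma_a\ge2\alpha_1$. We now use induction on $k$. A normal step is covered by (A). At an attacked step, apply (B) to $(s_k,t_k,\Delta z_{k+1},u_k^a)$. By Lemma 1 and (3),

$$
V_1(s_{k+1})\le(\gamma_a-2\alpha_1)r_k+2\alpha_1\le\gamma_a\max(1,r_k).\qquad∎
$$

### B. Stochastic Uncertainties

Lemma 3 bounds $V_2(t_k)$ by a weighted average of its initial value and the normalized noise energies.

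**Lemma 3.** *If (C) holds, then $\Pr(t_k\in\mathcal E_2(p))\ge p$ for all $k\ge0$.*

*Proof.* Let $\theta=1-\alpha_2$. Taking $t\ne0$ and $\omega=0$ in (C) shows that $\theta\ge0$. Iterating (C) gives

$$
V_2(t_k)\le\frac{\theta^k}{1-p}+N_k,\qquad
N_k=\frac{1-\theta}{n+m}\sum_{j=0}^{k-1}\theta^{k-1-j}\|\bar w_j\|_{\mathcal R^{-1}}^2\ge0,
$$

with the convention $0^0=1$. By (2), $\mathbb EN_k=1-\theta^k$. Markov's inequality gives $N_k\le(1-\theta^k)/(1-p)$ with probability at least $p$. (If the mean is zero, then $N_k=0$ almost surely.) On this event, $V_2(t_k)\le1/(1-p)$. ∎

**Remark 1.** In [1, Theorem 7], $\bar w_k$ is taken to have covariance $\mathcal R$. However, $z_{k+1}^n$ contains the term $Cw_k$, so the two components have cross-covariance $QC^T$. The residue also generally depends on earlier process noise. Lemma 3 uses only (2), so these correlations do not affect it.

### C. Safety Set

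Theorem 1 adds the two bounds. Inequality (7) is the conclusion of [1, Theorem 8].

**Theorem 1.** *Suppose that (A)–(C) hold, that $\bar x_0\in\mathcal E_1(1)\oplus\mathcal E_2(p)$, and that the adversary is $p_d$-stealthy. Then, for every schedule and every $k\ge0$,*

$$
\Pr\big(\bar x_k\in\mathcal E_1(r_k)\oplus\mathcal E_2(p)\big)\ge p. \tag{6}
$$

*Moreover, with $\pi_k=\gamma^{k-T_a}\gamma_a^{T_a}$,*

$$
\Pr\big(\bar x_k\in\mathcal E_1(\max(1,\pi_k))\oplus\mathcal E_2(p)\big)\ge p \tag{7}
$$

*in each of the following cases:*

1. *the attack begins at step $0$ and never resumes once it stops;*
2. *the schedule is arbitrary, and $\gamma\ge1$ or $\gamma_a\le1$;*
3. *$\pi_j\ge1$ at every attacked step $j<k$.*

*Proof.* Since $\bar x_k=s_k+t_k$, Lemmas 2 and 3 give (6).

If $\gamma_a>1$, then cases 1 and 2 are instances of case 3. In case 3, induction in (5) gives $r_k=\pi_k$, so (7) follows.

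If $\gamma_a\le1$, take $t=-s$, $\delta=0$, and $u=0$ in (B). This gives (A) with $\gamma_a$ in place of $\gamma$. With that rate, every $r_k$ is at most $1$, so (6) again implies (7). ∎

The proof of the safety theorem is now complete. To illustrate (6), let $\gamma\le1\le\gamma_a$, and suppose that $N$ normal steps alternate with $N_a$ attacked steps, where $\gamma^N\gamma_a^{N_a}\le1$. Each attack then starts with $r_k\le1$, so $r_k\le\gamma_a^{N_a}$ for all $k$. The guarantee depends on the length of each attack as well as on the fraction of time under attack.

### D. Feedback

Written in the form (B), the second hypothesis of [1] reveals a strong restriction.

**Lemma 4.** *Condition (B) implies $BL=0$.*

*Proof.* Taking $s=0$, $\delta=0$, and $u=-\bar Lt$ gives $V_1(\mathcal B\bar Lt)\le0$ for all $t$. Hence $\mathcal B\bar L=0$, which means $BL=0$. ∎

Theorem 2 removes this restriction by moving one term in (4). Let $\mathcal A_a=\mathcal A-\mathcal B\bar L$, and consider the following conditions:

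- **(B′)** Inequality (B) holds for $t=0$ and all $s,\delta,u$.
- **(C′)** Inequality (C) holds both as written and with $\mathcal A_a$ in place of $\mathcal A$.

Under (B) we have $\mathcal A_a=\mathcal A$, so (B) and (C) imply (B′) and (C′). A common Lyapunov matrix for open-loop and closed-loop modes is also used in [8].

**Theorem 2.** *Conclusion (6) of Theorem 1 remains valid when (B) and (C) are replaced by (B′) and (C′). If $A$ and $A+BL$ are Schur stable, then (A), (B′), and (C′) are feasible with some $\gamma<1$ and any prescribed $\gamma_a\ge1$.*

*Proof.* At attacked steps, replace (4) by

$$
s_{k+1}=\mathcal As_k+\mathcal K\Delta z_{k+1}+\mathcal B(u_k^a+\bar Lt_k),\qquad
t_{k+1}=\mathcal A_at_k+\bar{\mathcal K}\bar w_k .
$$

We still have $\bar x_k=s_k+t_k$. The proof of Lemma 2 now applies (B) to $(s_k,0,\Delta z_{k+1},u_k^a+\bar Lt_k)$, so it needs only (B′). The proof of Lemma 3 is unchanged under (C′). This gives (6).

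For feasibility, use the state $x$ and its estimate $\hat x$ as coordinates. Then $\mathcal A$ and $\mathcal A_a$ become

$$
\begin{bmatrix}A&BL\\0&A+BL\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}A&0\\0&A+BL\end{bmatrix}.
$$

Choose $S_1,S_2\succ0$ so that $A$ and $A+BL$ are strict contractions in the respective norms, and let $V=\|x\|_{S_1}^2+c\|\hat x\|_{S_2}^2$. In the operator norm induced by $\sqrt V$, the block diagonal part has norm below $1$, independently of $c$. The off-diagonal part has norm $O(c^{-1/2})$. Fix $c$ large enough that both matrices are strict contractions. Young's inequality then gives $\kappa\in(0,1)$ and $c'>0$ such that

$$
V(Gs+d)\le\kappa V(s)+c'V(d)\qquad\text{for all $s,d$ and }G\in\{\mathcal A,\mathcal A_a\}.
$$

Set $\gamma=\kappa$, $\alpha_1=(\gamma_a-\kappa)/2>0$, $\alpha_2=1-\kappa>0$, and $V_1=V_2=\varepsilon V$. Since $\mathcal As+\mathcal Bu=\mathcal A_as+\mathcal B(u+\bar Ls)$, all three conditions hold for sufficiently small $\varepsilon>0$. ∎

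## VI. Example

The proof of [1, Theorem 6] multiplies the one-step rates along the schedule. However, the rate $\gamma_a$ is available only when $V_1(s_k)\ge1$. A long secure period can at best bring $s_k$ to the origin, and one attacked step can then move it far away. Theorem 3 turns this observation into a counterexample for every pair of rates not covered by case 2 of Theorem 1.

**Theorem 3.** *Let $0\le\gamma<1\le\rho<\gamma_a$ and $p,p_d\in(0,1)$. Choose $k\ge3$ with $\gamma^{k-2}\gamma_a^2\le1$. There are scalar plants satisfying (A)–(C) with these rates, with $\bar x_0=0$ and $p_d$-stealthy attacks at steps $0$ and $k-1$ only, for which*

$$
\Pr\big(\bar x_k\in\mathcal E_1(\rho)\oplus\mathcal E_2(p)\big)
$$

*is arbitrarily small.*

*Proof.* Take $A=0$ and $B=C=1$, with process and sensor noise of unit variance. The Kalman filter has $\Sigma=2$ and $K=1/2$. The LQG gain is $L=0$, so $\mathcal A=0$.

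Take $T=1$. As $\eta\to\infty$, we have $F(\lambda)\to0$ for each fixed $\lambda$. Thus $F(0)<p_d$ for large $\eta$, and $M=\sqrt{\bar\lambda/2}\to\infty$. Fix $\varepsilon>0$ so that $\rho'=\gamma_a(4+\varepsilon)/(4+2\varepsilon)$ exceeds $\rho$, and set

$$
U=\frac1{M^2},\quad
\mathcal P_1=\frac{\gamma_a}{(4+2\varepsilon)M^2}\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix},\quad
\mathcal P_2=\frac16I,\quad
\alpha_1=\frac{\gamma_a}2,\quad
\alpha_2=1.
$$

Condition (A) is trivial. Conditions (B) and (C) reduce to

$$
\varepsilon u^2+\Big(u-\frac\delta2\Big)^2\le(2+\varepsilon)\Big(u^2+\frac{\delta^2}4\Big),\qquad
w^2+\Big(w-\frac z2\Big)^2\le3w^2+\frac32z^2 .
$$

Both follow from $(a-b)^2\le2a^2+2b^2$.

At steps $j=0$ and $j=k-1$, let $u_j^a=M$ and $\Delta z_{j+1}=-2M$. The adversary produces this residue bias by adding $-3M$ to the measurement at time $j+1$. Since $A=0$, no bias carries over to later steps. The input satisfies (3). The alarm probability is always $F(0)$ or $F(2M^2)=F(\bar\lambda)$, so the attack is $p_d$-stealthy.

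By (1), $\bar x_k=b+\bar{\mathcal K}\bar w_{k-1}$, where $b=(M,2M)^T$ and $V_1(b)=\rho'$. Suppose that $\bar x_k=s+t$ with $s\in\mathcal E_1(\rho)$ and $t\in\mathcal E_2(p)$. The triangle inequality gives

$$
0<\sqrt{\rho'}-\sqrt\rho\le\|t-\bar{\mathcal K}\bar w_{k-1}\|_{\mathcal P_1}
\le\frac{\sqrt{\gamma_a}}M\left(\sqrt{\frac6{1-p}}+\|\bar{\mathcal K}\bar w_{k-1}\|\right).
$$

The distribution of $\bar{\mathcal K}\bar w_{k-1}$ does not depend on $M$, so the probability of this event tends to $0$ as $M\to\infty$. ∎

For this schedule, $\max(1,\pi_k)=1$, so the choice $\rho=1$ refutes (7). The corrected level is $r_k=\gamma_a$. Theorem 3 shows that no smaller level is valid at this time for all systems with these rates and this schedule.

## VII. Conclusion

Reading the matrix inequalities of [1] as one-step dissipation inequalities reduces the safety analysis to two scalar recursions and Markov's inequality. This recovers the original bound for an uninterrupted attack beginning at time zero, and for all schedules when $\gamma\ge1$ or $\gamma_a\le1$. For the remaining rates, the original bound can fail under intermittent attack, and (6) replaces it. With one term moved, the same argument covers stable plants with stabilizing feedback. As in [1], each guarantee holds at one time, and bounding the probability of remaining safe over a whole horizon is a separate question.
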